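# Choosing k-Means Centers Before the Must-Link Constraints Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract:** Initialization methods for k-means with Must-Link (ML) and Cannot-Link (CL) constraints usually read the constraints first. We ask what is lost when the candidate centers are fixed in advance and must serve every constraint set that may come later. We show that $Tk$ candidates guarantee the ratio $3+2/T$, and that $O_\epsilon(k\log k)$ candidates guarantee $2+\epsilon$. Our main result is a matching lower bound: no ratio below $3-\epsilon$ can be guaranteed with $k\log k/(\log\log k)^{c(\epsilon)}$ candidates, wherever in Euclidean space they are placed. Moreover, $k^{1+o(1)}$ candidates cannot beat 2. Hence the best ratio with $k(\log k)^\beta$ candidates tends to exactly 3 for $0<\beta<1$, and to exactly 2 for $\beta>1$.

**Key words:** constrained k-means; Must-Link (ML) and Cannot-Link (CL) constraints; universal center set; lower bound

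## 1 Introduction

The k-means problem asks for a partition of $n$ points into $k$ clusters with the least total squared distance to the cluster centers. In the constrained version of Wagstaff et al. [1], each ML set must stay inside one cluster, and the points of each CL set must go to different clusters. Jia et al. [2] adapted k-means++ [3] to ML constraints and stated an expected ratio of $8(\ln k+2)$. Their initialization represents each ML set by its mass center, and they give an example to argue that this use of the constraints is essential.

Constraints, however, often arrive after the data. A user may inspect the proposed centers and only then say which points belong together, and different users may say different things. This suggests a question: *how good can centers be if they are selected without seeing the constraints?*

Call a set $C$ of candidate centers *$\rho$-universal* if, for every feasible family of constraints, some feasible solution with centers from $C$ costs at most $\rho$ times the constrained optimum. Let $\rho(k,M)$ be the infimum of the $\rho$ such that every dataset, in every dimension, has a $\rho$-universal set of at most $M$ points.

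**Contributions.** We prove the following bounds, where $\epsilon>0$ is fixed and $k$ is large.

| Number $M$ of candidates | Bound on $\rho(k,M)$ | Result |
|---|---|---|
| $k$ | between $4-24/k$ and $5$ | Theorems 1 and 3 |
| $Tk$, $T$ a positive integer | at most $3+2/T$ | Theorem 1 |
| $k\log k/(\log\log k)^{c(\epsilon)}$ | at least $3-\epsilon$ | Theorem 4 |
| $O(\epsilon^{-6}k\log k)$ | at most $2+\epsilon$ | Theorem 2 |
| $k^{1+1/r}$, $r\geqslant2$ a fixed integer | at least $2-3/r$ | Theorem 3 |

Consequently,

$$\lim_{k\to\infty}\rho(k,M)=\begin{cases}3,&\text{if } M/k\to\infty \text{ and } M\leqslant k(\log k)^{\beta}\text{ for a fixed }\beta<1;\\ 2,&\text{if } M/(k\log k)\to\infty \text{ and } M\leqslant k^{1+o(1)}.\end{cases}$$

The step from 3 to 2 is located at $k\log k$, up to a power of $\log\log k$. Both levels are reached, within $\epsilon$, in polynomial time. The main work is the lower bound of Theorem 4. For exactly $k$ candidates we do not determine the optimal constant.

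## 2 Related Work

Ding and Xu [4] treat many constrained k-means problems by generating candidates without the constraints and selecting among them afterwards. It is known from this line of work that an approximate unconstrained solution already supplies constant-factor candidates. Lemma 4 records that standard fact.

Bhattacharya et al. [5] give nearly matching upper and lower bounds on the number of *$k$-tuples* in a list that contains a $(1+\epsilon)$-approximation for an unknown partition. Goyal et al. [6] obtain such a list from $O(k^2/\epsilon^4)$ points drawn by $D^2$ sampling, with a success probability for each fixed partition. Jaiswal and Kumar [7] combine candidate sets with coresets. The classical approximate centroid sets [8, 9] serve all partitions at once, but their size grows with $n$. To our knowledge, the best ratio achievable for all partitions with a nearly linear number of *points* has not been studied.

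Alon et al. [10] construct dimension-free nets for balls with a margin. They deduce that a fractional cover by Hamming balls can be rounded with a logarithmic loss if the radius is slightly enlarged. Theorem 2(b) is an analog for clustering.

Several of our tools are borrowed. Lemma 3 goes back to Rankin [11]. Scanning balls by increasing radius follows Mettu and Plaxton [12], and Lemma 6 uses the energy argument of Frieze and Kannan [13]. The code in Section 5.1 is a variant of the short code of Barak et al. [14]. Lemma 9 adapts the hard-core approach of Campos and Samotij [15] to hypergraph containers. We prove all the versions that we need.

## 3 Preliminary

Let $P\subset\mathbf R^d$ be a set of $n$ points and let $k\geqslant2$. Norms are Euclidean, and $\log$ has base 2. A *$k$-partition* divides $P$ into at most $k$ nonempty clusters. A solution is a $k$-partition with one center for each cluster, where centers may coincide. We write $\bar A$ for the mass center of $A$, and $d_{\min}(z,C)=\min_{c\in C}\|z-c\|$.

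**Lemma 1** [3] For every nonempty finite set $A$ and every point $z$,
$$\sum_{x\in A}\|x-z\|^2=\sum_{x\in A}\|x-\bar A\|^2+|A|\,\|\bar A-z\|^2.$$

For a $k$-partition $\mathcal A$, define
$$\phi(\mathcal A)=\sum_{A\in\mathcal A}\sum_{x\in A}\|x-\bar A\|^2,\qquad \Delta(\mathcal A,C)=\sum_{A\in\mathcal A}|A|\,d_{\min}^2(\bar A,C).$$
Let $\psi^*=\min_{\mathcal A}\phi(\mathcal A)$ be the unconstrained optimum. By Lemma 1, the cheapest way to serve $\mathcal A$ from $C$ costs $\phi(\mathcal A)+\Delta(\mathcal A,C)$.

**Lemma 2** A set $C$ is $\rho$-universal if and only if
$$\Delta(\mathcal A,C)\leqslant(\rho-1)\,\phi(\mathcal A)\quad\text{for every $k$-partition }\mathcal A.\tag{1}$$
If Formula (1) fails, then $C$ already fails for an instance with ML constraints only.

**Proof** If Formula (1) holds, apply it to the optimal constrained partition. If it fails for $\mathcal A$, take the clusters of $\mathcal A$ as the ML sets. The optimum is then $\phi(\mathcal A)$, while every solution with centers from $C$ costs at least $\phi(\mathcal A)+\Delta(\mathcal A,C)$. ■

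Thus our upper bounds hold for arbitrary ML and CL constraints, and our lower bounds need only ML constraints. Selecting the best solution from $C$ once the constraints are known is a separate computational problem, which we do not address.

**Lemma 3** Let $v_1,\dots,v_q$ be vectors in a Euclidean space.

(a) If all pairwise squared distances are at least $2\sigma$, and all $v_i$ lie within squared distance $\sigma'$ of one point, then $(1-1/q)\sigma\leqslant\sigma'$.

(b) If $T$ is a positive integer and $\|v_i-v_j\|^2>(2+2/T)\max(\|v_i\|^2,\|v_j\|^2)$ for all $i\ne j$, then $q\leqslant T$.

**Proof** (a) The mean squared distance to the mass center is $\frac1{2q^2}\sum_{i,j}\|v_i-v_j\|^2\geqslant(1-1/q)\sigma$. By Lemma 1 it is at most $\sigma'$.

(b) Suppose $q\geqslant2$. Expanding the square gives $\langle v_i,v_j\rangle<-\|v_i\|\|v_j\|/T$, so no $v_i$ is zero. The sum of the unit vectors $v_i/\|v_i\|$ has squared norm less than $q-q(q-1)/T$. Hence $q-1<T$. ■

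**Lemma 4** If $\sum_{x\in P}d_{\min}^2(x,C)\leqslant\alpha\psi^*$, then $C$ is $\big(1+(1+\sqrt\alpha)^2\big)$-universal.

**Proof** For $x\in A$ we have $d_{\min}(\bar A,C)\leqslant\|x-\bar A\|+d_{\min}(x,C)$. Apply Minkowski's inequality over $x\in P$, and use $\psi^*\leqslant\phi(\mathcal A)$. ■

Ordinary k-means++ has expected cost at most $5(\ln k+2)\psi^*$ [16]. By Lemma 4 and Jensen's inequality, its expected worst ratio over *all* ML families is at most $5\ln k+O(\sqrt{\ln k})$, provided each ML set goes to the center nearest to its mass center. So the $O(\log k)$ guarantee of Ref. [2] does not require the initialization to see the constraints. The large cost in the example of Ref. [2, Section 4.3] comes from serving the ML set by the sampled point rather than by that nearest center.

## 4 Factor-3 and Factor-2 Approximations

### 4.1 Initialization algorithms

The first algorithm repeatedly repairs the cheapest partition that is badly served. It searches over all partitions, so we use it only to prove existence. We set $\Delta(\mathcal A,\varnothing)=\infty$.

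> **Algorithm 1 Repairing the cheapest violation**
>
> **Input:** Dataset $P$ and positive integers $k$ and $T$.
> **Output:** Candidate set $C$.
> 1. Set $C\leftarrow\varnothing$.
> 2. While some $k$-partition $\mathcal A$ has $\Delta(\mathcal A,C)>(2+2/T)\phi(\mathcal A)$, choose such a partition with the least $\phi(\mathcal A)$ and add its mass centers to $C$.
> 3. Return $C$.

**Theorem 1** Algorithm 1 returns a $(3+2/T)$-universal set of at most $Tk$ points.

The second algorithm starts from a set $C_0$ of at most $k$ centers with cost $\psi_0=\sum_x d_{\min}^2(x,C_0)\leqslant\alpha\psi^*$, where $\alpha\geqslant1$. Any constant-factor k-means algorithm supplies one. If $\psi_0=0$, then $C_0$ is 2-universal by Lemma 4, so we assume $\psi_0>0$. For $0<\epsilon\leqslant1$, put
$$\delta=\epsilon/16,\qquad h=\lceil5/\delta^2\rceil,\qquad\gamma=\delta^2/\alpha,\qquad\pi(x)=d_{\min}^2(x,C_0)/\psi_0.$$
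The *ball of $z$* is the smallest closed ball centered at $z$ whose $\pi$-mass is at least $\gamma/k$. Its radius is denoted by $r(z)$.

> **Algorithm 2 Extending an unconstrained solution**
>
> **Input:** $P$, $k$, $C_0$, $\alpha$, $\epsilon$, and a choice of rule (a) or (b).
> **Output:** Candidate set $C$.
> 1. Set $C\leftarrow C_0$.
> 2. Under rule (a), scan all averages $z$ of $h$ data points, with repetitions allowed, by nondecreasing $r(z)$. Add $z$ to $C$ whenever $d_{\min}^2(z,C)>(2+\delta)r(z)^2$.
> 3. Under rule (b), add $\lceil(k/\gamma)(h^2+1)\ln k\rceil$ independent samples from $\pi$ to $C$.
> 4. Return $C$.

**Theorem 2** For fixed $\epsilon$ and $\alpha$, Algorithm 2 runs in polynomial time.

(a) Rule (a) returns a $(3+\epsilon)$-universal set of $O(\alpha\epsilon^{-3}k)$ points.

(b) Rule (b) returns $O(\alpha\epsilon^{-6}k\log k)$ points, which form a $(2+\epsilon)$-universal set with probability at least $1-1/k$.

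### 4.2 Proof of Theorem 1

Let $\mathcal A_j$ be the partition chosen in round $j$, and let $\mu_j(x)$ be the mass center of the cluster of $x$ in $\mathcal A_j$. Put $v_j=(x-\mu_j(x))_{x\in P}\in\mathbf R^{dn}$, so that $\|v_j\|^2=\phi(\mathcal A_j)$. The family of violating partitions shrinks as $C$ grows. Hence these norms are nondecreasing.

For $i<j$, all points $\mu_i(x)$ belong to $C$ at the start of round $j$. For that set $C$,
$$\|v_i-v_j\|^2=\sum_{x\in P}\|\mu_i(x)-\mu_j(x)\|^2\geqslant\Delta(\mathcal A_j,C)>(2+2/T)\|v_j\|^2.$$
By Lemma 3(b) there are at most $T$ rounds. Lemma 2 completes the proof. ■

### 4.3 Proof of Theorem 2

We first show that it suffices to come close to the balls of a good candidate set.

**Lemma 5** Let $Z$ be $(1+\delta^2)$-universal and let $\lambda\geqslant1$. Suppose $C\supseteq C_0$ and $d_{\min}(z,C)\leqslant\lambda r(z)$ for all $z\in Z$. Then every $k$-partition satisfies
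$$\Delta(\mathcal A,C)\leqslant\big(\lambda+(\lambda+2)\delta\big)^2\phi(\mathcal A).$$

**Proof** Let $z_A\in Z$ be nearest to $\bar A$, so that $\sum_A|A|\|\bar A-z_A\|^2\leqslant\delta^2\phi(\mathcal A)$. Define
$$E=\bigcup_{A\in\mathcal A}\{x\in A:\|x-z_A\|<r(z_A)\}.$$
Each set in the union has $\pi$-mass less than $\gamma/k$. Therefore
$$\sum_{x\in E}d_{\min}^2(x,C_0)\leqslant\gamma\psi_0\leqslant\delta^2\phi(\mathcal A).$$

If $x\in A\setminus E$, then $d_{\min}(z_A,C)\leqslant\lambda\|x-z_A\|$. If $x\in A\cap E$, we use $d_{\min}(z_A,C)\leqslant\|x-z_A\|+d_{\min}(x,C_0)$. In both cases,
$$d_{\min}(\bar A,C)\leqslant\lambda\|x-\bar A\|+(\lambda+1)\|\bar A-z_A\|+\mathbf 1_E(x)\,d_{\min}(x,C_0).$$
Minkowski's inequality over $x\in P$ gives the claim. ■

The next lemma is used only in the analysis.

**Lemma 6** There is a $(1+\delta^2)$-universal set of at most $k^{h^2}$ points.

**Proof** Initially let $y(x)$ be the center of $x$ in an optimal unconstrained solution. Write $\bar y_A$ for the mean of $y$ over $A$. Suppose some $k$-partition satisfies
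$$\sum_{A\in\mathcal A}|A|\,\|\bar A-\bar y_A\|^2>\psi^*/h.\tag{2}$$
Then add $\bar A-\bar y_A$ to $y(x)$ for each $x\in A\in\mathcal A$. By Lemma 1, this lowers $\sum_x\|x-y(x)\|^2$ by the left side of Formula (2). That sum starts at $\psi^*$, so there are fewer than $h$ updates. Each update multiplies the number of values of $y$ by at most $k$. The final $y$ thus takes at most $k^h$ values.

Let $Z$ consist of all averages of $h$ values of $y$, with repetitions allowed. For a cluster $A$, average $y$ over $h$ independent uniform points of $A$. The result $z\in Z$ satisfies
$$\mathbf E\|z-\bar A\|^2\leqslant\|\bar y_A-\bar A\|^2+\frac1{h|A|}\sum_{x\in A}\|y(x)-\bar A\|^2.$$
Summing with weights $|A|$ gives
$$\Delta(\mathcal A,Z)\leqslant\frac{\psi^*}h+\frac1h\Big(\sqrt{\psi^*}+\sqrt{\phi(\mathcal A)}\Big)^2\leqslant\frac5h\,\phi(\mathcal A)\leqslant\delta^2\phi(\mathcal A).\qquad■$$

We now prove part (a). The average of $h$ independent uniform points of $A$ has expected squared distance $\frac1{h|A|}\sum_{x\in A}\|x-\bar A\|^2$ from $\bar A$ [8]. Hence the at most $n^h$ scanned points form a $(1+\delta^2)$-universal set. Lemma 5 applies with $\lambda=\sqrt{2+\delta}$, and $(\lambda+(\lambda+2)\delta)^2\leqslant(\sqrt2+4\delta)^2\leqslant2+\epsilon$.

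To bound the size, suppose a data point $x$ lies in the balls of the added points $z_1,\dots,z_q$. By the scanning order, the vectors $z_i-x$ satisfy Lemma 3(b) with $T=\lceil2/\delta\rceil$. So each data point lies in at most $T$ such balls. Each ball has mass at least $\gamma/k$, so at most $Tk/\gamma$ points are added.

For part (b), take $Z$ from Lemma 6. The samples miss the ball of a given $z\in Z$ with probability at most $k^{-h^2-1}$. With probability at least $1-1/k$ they hit all these balls. Lemma 5 then applies with $\lambda=1$, and $(1+3\delta)^2\leqslant1+\epsilon$. ■

**Remark** For one partition fixed *before* the sampling, $\lceil(k/\gamma)\ln(1/\gamma)\rceil=O_{\alpha,\epsilon}(k)$ samples suffice. In the proof of Lemma 5, take $z_A=\bar A$ and add to $E$ every cluster whose ball is missed. Then $\mathbf E\,\pi(E)\leqslant2\gamma$, so $\mathbf E\,\Delta(\mathcal A,C)\leqslant(1+\sqrt2\,\delta)^2\phi(\mathcal A)$. The factor $\log k$ may therefore look like an artifact of the union bound. Section 5 shows that it is necessary up to powers of $\log\log k$.

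### 4.4 Counterexamples

Two short examples cover the two ends of the range of $M$.

**Theorem 3** (a) $\rho(k,k)\geqslant4-24/k$.

(b) For every integer $r\geqslant2$ and all sufficiently large $k$, $\rho(k,k^{1+1/r})\geqslant2-3/r$.

**Proof** (a) Let $P=\{1,\dots,n\}\subset\mathbf R$ and $|C|=k$. Cutting the line at the points of $C$ divides $P$ into $k+1$ blocks, some possibly empty. A block of $g\geqslant1$ points has cost $(g^3-g)/12$, and its mass center is at distance at least $(g-1)/2$ from $C$. Its contribution to $\Delta$ is therefore at least three times its cost, minus $g^2/2$.

Some two adjacent blocks have at most $2n/k$ points in total. Merging them gives a $k$-partition $\mathcal A$ with
$$\Delta(\mathcal A,C)\geqslant3\phi(\mathcal A)-\tfrac14(2n/k)^3-n^2/2.$$
By convexity, $\phi(\mathcal A)\geqslant(n^3/k^2-n)/12$. Letting $n\to\infty$ proves the bound.

(b) Let $N=\lfloor k^{1/(r-1)}\rfloor$. Represent $w\in\mathbf Z_N^r$ by the 0/1 vector in $\mathbf R^{rN}$ with ones at the coordinates $(i,w_i)$. Let $A_w$ consist of the $r$ vectors obtained by deleting a single one, and put $P=\bigcup_wA_w$.

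For each $j\in\mathbf Z_N$, the sets $A_w$ with $\sum_iw_i=j$ partition $P$ into $N^{r-1}\leqslant k$ clusters, at cost $1-1/r$ per point. The $N^r$ mass centers $(1-1/r)w$ have pairwise squared distances at least $2(1-1/r)^2$. By Lemma 3(a), a candidate is within squared distance $(1-1/r)^3$ of at most $r$ of them.

For large $k$ we have $|C|\leqslant k^{1+1/r}\leqslant N^r/r^2$. Hence, for some $j$, at most a $1/r$ fraction of the mass centers are that close to $C$. This partition has $\Delta\geqslant(1-1/r)^3\phi\geqslant(1-3/r)\phi$. ■

## 5 Factor-3 Lower Bound

**Theorem 4** For every $0<\epsilon<1$ there is a constant $c=O(\log(2/\epsilon))$ such that, for all sufficiently large $k$,
$$\rho\left(k,\frac{k\log k}{(\log\log k)^c}\right)\geqslant3-\epsilon.$$

We construct potential cluster centers, called *words*, and potential data points, called *faces*. A word is at distance 1 from each of its faces. The words within squared distance slightly below 2 of any one candidate are covered by a bounded number of faces. We then take a random set of faces as the dataset, and show that almost all of it can be clustered around words that avoid any small set of faces.

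Throughout this section, $\eta=\epsilon/8$, and $t\geqslant2$ is the least integer with $\tau:=2^{1-t}\leqslant\eta^2$. The integer $a$ is sufficiently large in terms of $\eta$.

### 5.1 Words and faces

Consider the symmetric $t$-linear forms $g:(\mathbf F_2^a)^t\to\mathbf F_2$. They form a vector space of dimension $D\leqslant a^t$. A form is *pure* if it equals
$$\ell^{\otimes t}(u_1,\dots,u_t)=\ell(u_1)\cdots\ell(u_t)$$
for a nonzero linear form $\ell$. There are $m=2^a-1$ pure forms. The support $S_\ell$ of $\ell^{\otimes t}$ has size $R=2^{(a-1)t}$. Distinct nonzero linear forms over $\mathbf F_2$ are independent, so
$$|S_\ell\cap S_{\ell'}|=\tau R/2\qquad(\ell\ne\ell').\tag{3}$$

**Lemma 7** A nonzero symmetric $t$-linear form that is not pure has support of size at least $(2-\tau)R$.

**Proof** For a $j$-linear form $g$, put $\omega(g)=2^j\Pr[g=1]$, with uniform arguments. Pure forms have $\omega=1$. We show by induction on $j\geqslant2$ that every other nonzero symmetric form has $\omega(g)\geqslant2-2^{1-j}$.

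Fixing the last argument at random gives a uniform element of a vector space $V$ of symmetric $(j-1)$-linear forms. Moreover, $\omega(g)$ is twice the mean of $\omega$ over $V$.

If $\dim V=1$, then $g=g'(u_1,\dots,u_{j-1})\ell(u_j)$ for some $\ell\neq0$. By symmetry, $g$ vanishes whenever any argument lies in $\ker\ell$, so $g$ is pure. Thus $\dim V\geqslant2$, and at least $3/4$ of $V$ is nonzero. For $j=2$ this gives $\omega(g)\geqslant3/2$.

Let $j\geqslant3$. The sum of two distinct pure $(j-1)$-linear forms has $\omega=2-2^{2-j}>1$, so it is not pure. Translation by a pure element of $V$ therefore maps pure elements to non-pure ones, and at most half of $V$ is pure. Hence at least a quarter of $V$ is neither zero nor pure. By induction,
$$\omega(g)\geqslant2\Big(\tfrac34+\tfrac14(1-2^{2-j})\Big)=2-2^{1-j}.\qquad■$$

Put $b=5am$ and $N=2^b\geqslant m^{5m}$. Let $J$ be a positive integer, which will serve only to adjust the size to $k$. A *word* is a function
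$$w:(\mathbf F_2^a)^t\to\mathbf F_2^b\times\mathbf Z_J,\qquad w(u)=(g_1(u),\dots,g_b(u),i),$$
where $g_1,\dots,g_b$ are symmetric $t$-linear forms and $i$ is a constant. The words form an Abelian group $G$ of order $JN^D$.

Let $W_\ell$ be the subgroup in which $i=0$ and every $g_j$ belongs to $\{0,\ell^{\otimes t}\}$. It has $N$ elements, and each nonzero element has support $S_\ell$. A word outside $\bigcup_\ell W_\ell$ has $i\ne0$, or a nonzero non-pure component, or two different pure components. By Lemma 7 and Eq. (3),
$$|\operatorname{supp}w|\geqslant(2-\tau)R\qquad\text{for }w\notin\textstyle\bigcup_\ell W_\ell.\tag{4}$$

A *face of type $\ell$* is a coset of $W_\ell$, and the faces of a word are the cosets containing it. Let $F$ be the set of all faces and put $L=|G|/N$, so $|F|=mL$ and $L\geqslant N$. Each word has $m$ faces, and each face contains $N$ words. Since $W_\ell\cap W_{\ell'}=\{0\}$ for $\ell\ne\ell'$, two words share at most one face.

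Three words that pairwise share faces lie in a single face. Indeed, the sum of nonzero elements of $W_\ell$ and $W_{\ell'}$, with $\ell\neq\ell'$, has support larger than $R$ by Eq. (3). So it lies in no $W_{\ell''}$.

Take orthonormal vectors $\mathbf e_{u,y}$ indexed by positions $u$ and symbols $y$. For a word $w$ and its face $f$ of type $\ell$, define
$$e(w)=R^{-1/2}\sum_u\mathbf e_{u,w(u)},\qquad e(f)=R^{-1/2}\sum_{u\notin S_\ell}\mathbf e_{u,w(u)}.$$
The words supported inside $S_\ell$ are exactly those of $W_\ell$. Hence $e(f)$ does not depend on the choice of $w\in f$, and distinct faces have distinct vectors. For distinct faces $f,f'$ of $w$, Eq. (3) gives
$$\|e(w)-e(f)\|=1,\qquad\langle e(w)-e(f),\,e(w)-e(f')\rangle=\tau/2.\tag{5}$$

**Lemma 8** Let $H=400/\eta^4$. For every point $z$, the words with $\|e(w)-z\|^2\leqslant2-\eta$ are covered by at most $H$ faces.

**Proof** Call these words *near*. Choose a maximal set $Y$ of near words with no three in a common face, and join two words of $Y$ if they share a face. This graph has no triangle.

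By Formula (4), nonadjacent words have squared distance at least $2(2-\tau)$. By Lemma 3(a), an independent set of size $q$ satisfies $(1-1/q)(2-\tau)\leqslant2-\eta$, so $q\leqslant4/\eta$. Every neighborhood is independent, and a maximal independent set dominates the graph. Thus $|Y|\leqslant(4/\eta)(4/\eta+1)\leqslant20/\eta^2$.

By maximality, each near word outside $Y$ lies in the common face of two words of $Y$. Take these faces, together with one face of each word of $Y$. Their number is at most $|Y|^2\leqslant H$. ■

### 5.2 Selecting the dataset

Put $\beta=\eta/6$ and $s=\lfloor\beta m/2\rfloor$.

**Lemma 9** For every $J$ there is a set $P\subseteq F$, with $L/2\leqslant|P|\leqslant2L$, that has the following property. For every $B\subseteq F$ with $|B|\leqslant L/a^2$, and every $U\subseteq P$ with $|U|\geqslant\eta L$, some word has no face in $B$ and at least $s$ faces in $U$.

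**Proof** First fix $B$. Call a word *free* if it has no face in $B$. At most $N|B|\leqslant|G|/a^2$ words are not free. Call a set of faces *thin* if it contains fewer than $s$ faces of every free word. Subsets of thin sets are thin. We show that all thin sets lie in a few small sets, and then choose $P$ to have little intersection with each of them.

Put $q=m^{-5}$ and $\theta=m^{-3}$. Let $Q$ contain each face independently with probability $q$, and define $p(I)=\Pr[I\cup Q\text{ is thin}]$. For thin $I$ we have $p(I)\geqslant(1-q)^{mL}\geqslant \exp(-2qmL)$, and we define
$$K(I)=\{f\in F:p(I\cup\{f\})\geqslant(1-\theta)\,p(I)\}.$$

*Step 1: Every thin set $U$ lies in $K(I)$ for some thin $I$ with $|I|\leqslant L/a^2$.*

Choose an inclusion-maximal $I\subseteq U$ with $p(I)\leqslant(1-\theta)^{|I|}$. The empty set satisfies this inequality, so $I$ exists. For $f\in U\setminus I$,
$$p(I\cup\{f\})>(1-\theta)^{|I|+1}\geqslant(1-\theta)p(I).$$
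Also $I\subseteq K(I)$, so $U\subseteq K(I)$. The two bounds on $p(I)$ give $|I|\leqslant2qmL/\theta=2L/m\leqslant L/a^2$.

*Step 2: For every thin $I$, the set $K=K(I)$ has at most $\beta mL$ faces.*

Let $Q'$ have the distribution of $Q$ conditioned on $I\cup Q$ being thin. Reveal its faces one at a time. Given the past, the next face is present with probability at most $q$, because adding a face cannot raise the probability of being thin. We can therefore couple the two sets so that $Q'\subseteq Q$. For $f\in K$,
$$\Pr[f\in Q']=q\,p(I\cup\{f\})/p(I)\geqslant(1-\theta)q.$$
It follows that
$$\mathbf E\,|K\cap(Q\setminus Q')|\leqslant\theta qmL=qL/m^2.\tag{6}$$

Suppose $|K|>\beta mL$. Then a word has on average more than $\beta m$ faces in $K$. At least a $\beta/2$ fraction of the words therefore have $s$ or more faces in $K$, and at least $\beta NL/4$ of these words are free. For each such free word, fix a *block* of $s$ of its faces in $K$. A block meets at most $sN$ other blocks, each in exactly one face.

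Mark each block independently with probability $\kappa=1/(2sNq^{s-1})$. This is at most 1 because $N\geqslant q^{-m}$. Call a block *active* if it is marked and contained in $Q$, which happens with probability $\kappa q^s$. Given that a block is active, it meets another active block with probability at most $sN\kappa q^{s-1}=1/2$. So the expected number of active blocks that meet no other active block is at least
$$\frac{\beta NL}4\cdot\frac{\kappa q^s}2=\frac{\beta qL}{16s}\geqslant\frac{qL}{8m}.$$
These blocks are disjoint. Since $Q'$ is thin, each of them contains a face of $K\cap(Q\setminus Q')$. This contradicts Formula (6) when $m>8$.

*Step 3: Choice of $P$.*

Let $P$ contain each face independently with probability $1/m$. Consider a pair $(B,I)$ of sets of size at most $L/a^2$, where $I$ is thin with respect to $B$. By Step 2, $|P\cap K(I)|$ is binomial with mean at most $\eta L/6$. By the Chernoff bound, it reaches $\eta L$ with probability at most $2^{-\eta L}$.

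For large $a$, the number of such pairs is at most $(\mathrm e\,ma^2)^{2L/a^2}\leqslant2^{\eta L/2}$. Also $L/2\leqslant|P|\leqslant2L$ with probability $1-\exp(-\Omega(L))$. Hence some $P$ of this size satisfies $|P\cap K(I)|<\eta L$ for all pairs. By Step 1, no subset of $P$ of size at least $\eta L$ is thin for any admissible $B$. ■

### 5.3 Proof of Theorem 4

Given a large $k$, let $a$ be the largest integer with $5\cdot2^aa^{t+1}\leqslant\log k$. Then
$$N^D\leqslant k,\qquad a\leqslant\log\log k,\qquad s=\Omega_\eta(\log k/a^{t+1}).$$
Let $J$ be the largest integer for which $L=JN^{D-1}$ satisfies $3L/s\leqslant k$. We have $J\geqslant1$, and hence $L\geqslant ks/6$. With $c=t+4$, it follows for large $k$ that
$$\frac L{Ha^2}\geqslant\frac{k\log k}{(\log\log k)^c}.$$

The dataset is the set $P$ of Lemma 9, with each face $f$ placed at $e(f)$. Let $C$ be any set of at most $L/(Ha^2)$ candidates. Apply Lemma 8 to each candidate, and let $B$ collect all the resulting faces. Then $|B|\leqslant L/a^2$, and every word $w$ with no face in $B$ satisfies
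$$d_{\min}^2(e(w),C)>2-\eta.\tag{7}$$

We build a partition $\mathcal A$. While at least $\eta L$ points are unassigned, Lemma 9 gives a word $w$ with no face in $B$ and at least $s$ unassigned faces in $P$. Make $s$ of them a cluster $A$. Its points are at distance 1 from $e(w)$, so its cost is at most $|A|$. By Eq. (5),
$$\|\bar A-e(w)\|^2\leqslant1/s+\tau/2\leqslant\eta^2.$$
Together with Formula (7), this gives
$$d_{\min}^2(\bar A,C)\geqslant\big(\sqrt{2-\eta}-\eta\big)^2\geqslant2-4\eta.$$
There are at most $2L/s$ such clusters, and they contain at least $|P|-\eta L\geqslant(1-2\eta)|P|$ points.

It remains to place the other points. For each type $\ell$, fix a type $\ell'\ne\ell$. Group the unassigned faces of type $\ell$ by the coset of $W_\ell+W_{\ell'}$ that contains them. This creates at most $mL/N\leqslant L/s$ clusters in total. The vectors in one group become equal when the positions in $S_{\ell'}$ are erased, and each moves by at most 1. So these clusters also cost at most 1 per point.

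Thus $\mathcal A$ has at most $3L/s\leqslant k$ clusters, $0<\phi(\mathcal A)\leqslant|P|$, and
$$\Delta(\mathcal A,C)\geqslant(1-2\eta)(2-4\eta)|P|\geqslant(2-\epsilon)\,\phi(\mathcal A).$$
Take the clusters of $\mathcal A$ as the ML sets. As in Lemma 2, every solution with centers from $C$ costs at least $3-\epsilon$ times the optimum. ■

## 6 Conclusion

We studied the cost of selecting k-means centers before the constraints are known. With a nearly linear number of candidates, the optimal ratio has two levels, 3 and 2, and the step between them occurs at $k(\log k)^{1-o(1)}$ candidates. Both levels can be approached in polynomial time, and ML constraints alone force both. Two questions remain open: the optimal ratio with exactly $k$ candidates, which is asymptotically between 4 and 5, and whether the powers of $\log\log k$ in Theorem 4 can be removed.
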